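# Sharp Entropy Numbers of Linear Function Classes with Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson, Smola and Schölkopf bounded the entropy numbers of linear functions on $\mathbb R^M$ with $\ell_p$-bounded weights, in the maximum norm on $m$ points bounded in $\ell_q$. We determine how far their bounds can be improved. Throughout, $0<p<\infty$, $1\le q\le\infty$, and the *slack* $\sigma=1/p+1/q-1$ is nonnegative. We obtain:

- matching upper and lower bounds on the worst-case $k$th entropy number for all $k\le\min(m,M)$, with constants depending only on $p$ and $q$;
- its asymptotic value $\frac12(k^{-1}\log_2(m/k))^{1/p}$ when $\sigma>0$, $1<q\le2$, $M\ge m$ and $\log m\ll k\ll m$;
- the degree $(2\epsilon)^{-p}$, to within one, of the $\epsilon$-growth function when $\sigma>0$, $1<q<\infty$, $M\ge m$ and $\epsilon<1/2$ is fixed;
- for the same exponents, with $M=m^\alpha$ and $\epsilon\to0$ slowly, upper and lower bounds on the leading constant which meet in a corner at each of $\alpha=1/2,1/3,\dots$.

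## 1 Introduction

Generalization bounds for large margin classifiers are often stated in terms of covering numbers in the maximum norm on a sample. To see how the choice of norms affects them, Williamson, Smola and Schölkopf [16] studied the classes

$$\mathcal F^M_{p,q}=\{\mathbf x\mapsto \mathbf w\cdot\mathbf x:\ \|\mathbf w\|_{\ell_p^M}\le1,\ \|\mathbf x\|_{\ell_q^M}\le1\}.$$

They factor the evaluation operator into an identity map, which absorbs the slack in Hölder's inequality, and an operator controlled by the Maurey–Carl theorem. We ask what this factorization loses.

For conjugate exponents, upper bounds are due to Carl [6] and Zhang [17]; see also [15]. Quasi-polynomial lower bounds for $(p,q)=(1,\infty)$ appear in [1]. For other exponents, Mendelson and Schechtman [12] computed fat-shattering dimensions, and a sequential analogue is treated in [5]. The fat-shattering dimension determines log covering numbers only up to logarithmic factors [13], so it leaves open how they grow with $m$. For the identity operator the exact order is given by Schütt's theorem and its extensions [14, 7, 10].

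We find the exact order for the worst sample, and in a wide range the leading constant too. It turns out that any positive slack changes the behaviour of the class. For $1<p<2$, $M\ge m$ and no slack, the covering numbers grow like a power of $m$ with exponent of order $\epsilon^{-2}$. With any slack at all, the exponent is within one of $(2\epsilon)^{-p}$.

Section 2 fixes notation and quotes the results we use. Section 3 treats the order and Section 4 the leading constant. The proofs are in the appendices.

## 2 Definitions

Logarithms are to base 2 and $q'$ is the exponent conjugate to $q$. We put

$$\sigma=\frac1p-\frac1{q'}\ge0,\qquad \gamma=\min\Big(\frac12,\frac1{q'}\Big),\qquad \tau=\frac1{q'}-\gamma=\max\Big(0,\frac12-\frac1q\Big).$$

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$ and $q$. Balls are closed and may have arbitrary centres. The entropy number $e_k(T)$ is the infimum of the radii at which $2^{k-1}$ balls cover the image under $T$ of the unit ball.

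**Definition 1 (Worst-case entropy numbers)** *An $m\times M$ matrix $S$ is* admissible *if its rows have $\ell_q$ norm at most 1. We write*

$$E_k=\sup_{S\text{ admissible}}e_k(S:\ell_p^M\to\ell_\infty^m).$$

*The growth function $\mathcal N^m(\epsilon,\mathcal F^M_{p,q})$ is the maximum, over admissible $S$, of the number of $\ell^m_\infty$ balls of radius $\epsilon$ needed to cover the image of the unit ball of $\ell_p^M$.*

Both quantities are nondecreasing in $m$ and $M$. For $1\le k\le\min(m,M)$ let

$$a=\min\{k,\log(1+M/k)\},\qquad b=\min\{k,\log(1+m/k)\}.$$

We use freely that $e_{k+l-1}(RT)\le e_k(R)e_l(T)$, and that the identity of a $t$-dimensional normed space has $e_k\le4\cdot2^{-(k-1)/t}$ [16, Lemmas 8 and 9].

**Lemma 2 (Schütt [14], Edmunds and Triebel [7])** *For $p\le r\le\infty$ and $k\le M$,*

$$e_k(\mathrm{id}:\ell_p^M\to\ell_r^M)\le C_{p,r}(a/k)^{1/p-1/r}.$$

**Lemma 3 (Maurey–Carl [6], and its dual)** *If $X$ has type $r\in(1,2]$ with constant $T_r$, then for $T:\ell_1^M\to X$ and $k\le M$,*

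$$e_k(T)\le C_r\,T_r\|T\|\big(k^{-1}\log(1+M/k)\big)^{1-1/r}.\tag{1}$$

*If $q<\infty$, $S$ is admissible and $k\le m$, then*

$$e_k(S:\ell_{q'}^M\to\ell_\infty^m)\le C\big(k^{-1}\log(1+m/k)\big)^{\gamma}.\tag{2}$$

For $q=1$, (2) is trivial. For $q>1$ it follows from (1) and the inequality $\sum_{j\le k}e_j(S)\le C\sum_{j\le k}e_j(S^*)$, valid for operators on a uniformly convex space [4]. See also [15].

## 3 The Order of the Entropy Numbers

**Theorem 4 (Exact order)** *For $1\le k\le\min(m,M)$,*

$$E_k\asymp\begin{cases}\left(\dfrac{\min(a,b)}k\right)^{\sigma}\left(\dfrac bk\right)^{1/q'}&\text{if }1\le q\le2,\\[3mm] \left(\dfrac{\min(a,b)}k\right)^{\sigma}\left(\dfrac bk\right)^{1/q'}+k^{-\sigma}\left(\dfrac bk\right)^{1/2}&\text{if }2<q<\infty,\\[3mm] \left(\dfrac ak\right)^{\sigma}\min\left\{1,\left(\dfrac{ab}k\right)^{1/2}\right\}&\text{if }q=\infty.\end{cases}$$

Theorem 19 of [16] gives the bound $C(b/k)^{\sigma+1/2}$ for $M=m$, $q\ge2$ and $\sigma>0$. We see that it is optimal for $q=2$. For $2<q<\infty$ it can be multiplied by $(b/k)^\tau+b^{-\sigma}$, and by nothing of smaller order. At the endpoint $q=\infty$ it fails, by a factor of order $b^{1/2}$ when $b^2\le k$.

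Lemma 20 of [16] gives $C(a/k)^{1/p-1/2}(b/k)^{1/2}$. For $q=2$ this is optimal once $a$ is replaced by $\min(a,b)$. Its statement also allows $q>2$, but taking $k$ proportional to $m=M$ shows that this case must be excluded.

### 3.1 Two Extremal Samples

The lower bounds come from an explicit sample of sparse points and a random sample of dense ones.

**Lemma 5 (Sparse points)** *For $k\le\min(m,M)$ we have $E_k\ge c(\min(a,b)/k)^\sigma(b/k)^{1/q'}$.*

**Lemma 6 (Dense points)** *For $k\le\min(m,M)$ we have $E_k\ge ck^{-\sigma}(b/k)^{1/2}$. If $q=\infty$, then also $E_k\ge c(a/k)^\sigma\min\{1,(ab/k)^{1/2}\}$.*

### 3.2 Sparse Weight Vectors

Factoring through an identity map pays for locating all the large weights exactly. We locate them only within a larger set of columns, which most sample points barely meet. The next lemma supplies that set. Its proof uses the spread families and random supersets of [3, 9]; see also the spread approximations of [11].

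Given $\delta_1,\dots,\delta_M\in(0,1)$, write $\delta(T)=\prod_{j\in T}\delta_j$. Call a random set $R$ of columns *thin* if $\Pr(T\subseteq R)\le2^{|T|}\delta(T)$ for every $T$.

**Lemma 7 (A common superset)** *Let $\mathcal G$ be a family which contains every thin random set with probability at least $1/2$. Let $A$ be a random set that always satisfies $|A|\le s$ and $\delta(A)\ge\Delta$. Then there are fixed sets $I\in\mathcal G$ and $J$, with $|J|\le s$, such that $\Pr(A\subseteq I\cup J)\ge\Delta/2$.*

In the rest of this section $q<\infty$.

**Lemma 8 (A row on a thin set)** *Suppose $\|\mathbf x\|_q\le1$, $R$ is thin, and $2\delta_j\le2^{-2qh}$ for all $j$, where $h\in\mathbb N$. Restrict $\mathbf x$ to $R$ and delete the $r\ge0$ entries of largest modulus. The remainder has $\ell_q$ norm greater than $2^{-h}$ with probability at most $2^{-h(r+1)}$.*

Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries, each of modulus at most 1. Call an admissible matrix *$(s,h)$-small* if, after deleting at most $s$ rows and at most $s$ columns, every row has $\ell_q$ norm at most $2^{-h}$.

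**Lemma 9 (Small matrices)** *Let $s,h\in\mathbb N$ and $s\le m$. If $S$ is $(s,h)$-small, then $S(\Sigma_s)$ is covered by $2^{5hs}$ balls of radius*

$$\omega(s,h):=C\,2^{-h}s^\tau\log^\gamma(1+m/s).$$

**Lemma 10 (Sparse weights)** *Let $s,h\in\mathbb N$ and $s\le\min(m,M)$. For every admissible $S$, the set $S(\Sigma_s)$ is covered by $2^{Chs}$ balls of radius*

$$2\omega(s,h)+2\big(h^{-1}\log(2m/s)\big)^{1/q'}.$$

*The second term may be omitted if $h>\log(e\min(m,M)/s)$.*

## 4 Dimensionality, Sample Size and the Leading Constant

Suppose $1<q<\infty$ and $\sigma>0$, so that $\theta:=p/q'\in(0,1)$. For $0<\alpha\le1$ and $j=\lfloor1/\alpha\rfloor$ define

$$\varphi(\alpha)=\max_{r\in\mathbb N}r^\theta\min(\alpha,1/r),\qquad \psi(\alpha)=\big(j\alpha^{1/\theta}+(1-j\alpha)^{1/\theta}\big)^\theta.$$

**Theorem 11 (Leading constant)** *Fix $1<q<\infty$ and $p$ with $\sigma>0$. Let $\epsilon\le1/2$, $m$ and $M$ vary along a sequence, and put $n=(2\epsilon)^{-p}$. Assume that*

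$$L:=\log(m/n)\to\infty,\qquad\min\{1,L^{-1}\log(M/n)\}\to\alpha\in(0,1].$$

*If $q>2$, assume also that $n^\tau=O(L^{\sigma_0})$ for some $\sigma_0<\sigma$. Then*

$$\log\mathcal N^m(\epsilon,\mathcal F^M_{p,q})\le(\psi(\alpha)+o(1))\,nL.$$

*If moreover $n\to\infty$, then*

$$\log\mathcal N^m(\epsilon,\mathcal F^M_{p,q})\ge(\varphi(\alpha)-o(1))\,nL.$$

For $q>2$ no exponent $\sigma_0>\sigma$ can be allowed, since the dense sample of Lemma 6 would then violate the upper bound.

### 4.1 Dimensionality is at Least the Sample Size

**Corollary 12 (Dimension-free covering numbers)** *Let $q<\infty$ and $M\ge m$. For $\epsilon\le c$ and $m\ge\epsilon^{-C}$,*

$$\log\mathcal N^m(\epsilon,\mathcal F^M_{p,q})\asymp\begin{cases}\epsilon^{-p}\log m&\text{if }q\le2,\\ \epsilon^{-p}\log m+(\epsilon^{-2}\log m)^{1/(1+2\sigma)}&\text{if }q>2.\end{cases}$$

With positive slack the last term is $o(\log m)$ for fixed $\epsilon$. It therefore has no effect on the degree of the growth function.

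**Corollary 13 (Degree of the growth function)** *Fix $1<q<\infty$, $\sigma>0$ and $\epsilon<1/2$. As $m\to\infty$ with $M\ge m$,*

$$\binom m{\lceil(2\epsilon)^{-p}\rceil-1}\le\mathcal N^m(\epsilon,\mathcal F^M_{p,q})\le m^{(2\epsilon)^{-p}+o(1)}.$$

Appendix B of [16] conjectures that for $p=q=2$ the identity has the largest entropy numbers. That case has no slack and is not treated here. For every smaller $p$, the analogous statement holds asymptotically in the following range.

**Corollary 14 (The identity is asymptotically extremal)** *Fix $1<q\le2$ and $\sigma>0$. If $M\ge m$, $k/\log m\to\infty$ and $m/k\to\infty$, then*

$$E_k\sim e_k(\mathrm{id}:\ell_p^m\to\ell_\infty^m)\sim\frac12\left(\frac{\log(m/k)}k\right)^{1/p}.$$

### 4.2 Dimensionality is a Root of the Sample Size

Theorem 4 suggests that the leading constant should be the smooth function $\alpha^{1-\theta}$. When $1/\alpha$ is an integer this is correct, since then $\varphi(\alpha)=\psi(\alpha)=\alpha^{1-\theta}$. For every other $\alpha$ it is wrong, because $0<1-j\alpha<\alpha$ gives $\psi(\alpha)<\alpha^{1-\theta}$.

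At $\alpha=1/r$ with $r\ge2$, both $\varphi$ and $\psi$ have left derivative $r^\theta$ and right derivative 0. Hence every function between them has a corner there.

For example, let $M\le m$, $\epsilon\to0$ and $\epsilon M\to\infty$, and suppose $\log(\epsilon m)/\log(\epsilon M)$ has a finite limit. Then

$$\log\mathcal N^m(\epsilon,\mathcal F^M_{1,2})\sim\frac{\sqrt{\log(\epsilon M)\log(\epsilon m)}}{2\epsilon}$$

holds if and only if that limit is an integer.

## 5 Conclusions

For $k\le\min(m,M)$, two kinds of sample account for the order of the entropy numbers of $\mathcal F^M_{p,q}$. When $q<\infty$, increasing the dimension beyond the sample size has no effect on that order. With positive slack and $1<q<\infty$, the sparse sample also determines the degree of the growth function to within one when $M\ge m$.

We have not found the leading constant when $1/\alpha$ is not an integer. It would be interesting to know whether it is always $\varphi(\alpha)$.

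## A Proofs

Lemmas 5 and 6 use the same weight vectors. Let $d$ and $s$ be integers with

$$1\le d\le a,\qquad \tfrac k2\min(1,4/d)\le s\le k,$$

and put $D=2^d-1$. Since $sD\le M$, we can choose $s$ disjoint blocks of $D$ columns. Consider the vectors supported on these blocks which have exactly one nonzero entry in each, taken from $\{1,\dots,128\}$.

Each block has $Q=128D\ge2^{d+6}$ possible contents. At most $2^sQ^{s/2}$ vectors differ from a given one in at most $s/2$ blocks, and $(Q/4)^{s/2}\ge2^{s(d+4)/2}\ge2^k$. A greedy choice therefore gives a set $W$ of $2^k$ vectors, any two of which differ in more than $s/2$ blocks. Their $\ell_p$ norms are at most $128s^{1/p}$. So for every admissible $S$,

$$E_k\ge\frac{s^{-1/p}}{256}\min_{\mathbf w\ne\mathbf w'\in W}\|S(\mathbf w-\mathbf w')\|_\infty.\tag{3}$$

**Proof (Lemma 5)** Take $d=\lfloor\min(a,b)\rfloor$ and $r=\lfloor b/d\rfloor$. Let $s$ be the largest multiple of $r$ not exceeding $k\min(1,4/d)$. This choice is allowed because $1\le r\le k/d$.

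Arrange the blocks in groups of $r$. For each nonempty set of columns lying in one group, with at most one column per block, take its indicator times $r^{-1/q}$ as a row. The number of rows is

$$(s/r)\big((D+1)^r-1\big)\le k(2^b-1)\le m.$$

Two members of $W$ differ in more than $r/2$ blocks of some group. In at least $r/4$ of these blocks their difference has an entry of one common sign and of modulus at least 1. Some row thus separates them by $r^{1/q'}/4$. By (3),

$$E_k\ge c(d/k)^{1/p}(b/d)^{1/q'}=c(d/k)^\sigma(b/k)^{1/q'}.\qquad∎$$

**Proof (Lemma 6)** A matrix with a single entry 1 gives $E_k\ge2^{1-k}$, so we may assume $k\ge128$. Given $d$, take $s=\min(k,\lceil128k/d\rceil)\ge128$. Let the rows of $S$ be independent copies of $(sD)^{-1/q}\xi$, where $\xi$ is a vector of random signs on the $sD$ columns.

The difference $\mathbf v$ of two members of $W$ has at least $N=\lceil s/2\rceil\ge64$ entries of modulus at least 1. We claim that

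$$\Pr\Big(|\xi\cdot\mathbf v|<c\sqrt{s\min(s,b)}\Big)^m\le4^{-k}.\tag{4}$$

Suppose $b<8$. By the Littlewood–Offord inequality [8], $\xi\cdot\mathbf v$ lies in any open interval of length 2 with probability at most $N^{-1/2}$. Hence $\Pr(|\xi\cdot\mathbf v|<\sqrt N/8)\le1/4$, and (4) follows from $m\ge k$.

Suppose $b\ge8$, and put $u=\min(N,\lfloor b/8\rfloor)$. Partition the columns into $u$ sets, each containing at least $\lfloor N/u\rfloor$ nonzero entries of $\mathbf v$. By the Paley–Zygmund inequality and symmetry, each partial sum is at least $\frac12\lfloor N/u\rfloor^{1/2}$ with probability at least $3/32$. Therefore

$$\Pr\big(\xi\cdot\mathbf v\ge\sqrt{Nu}/3\big)\ge16^{-u}\ge2^{-b/2}.$$

Since $m2^{-b/2}\ge k(2^b-1)2^{-b/2}\ge2k$, this proves (4).

There are fewer than $4^k$ pairs in $W$, so some $S$ separates them all. Now (3) gives

$$E_k\ge c\,s^{-1/p}(sD)^{-1/q}\sqrt{s\min(s,b)}.$$

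Take $d=1$ for the first assertion and $d=\lfloor a\rfloor$ for the second. ∎

**Proof (Lemma 7)** Choose $J$ to maximize $\Pr(J\subseteq A)/\delta(J)$. The maximum is at least 1, so $|J|\le s$. Let $A'$ have the law of $A\setminus J$ conditional on $J\subseteq A$. By maximality, $\Pr(T\subseteq A')\le\delta(T)$ for all $T$.

Let $B$ be independent of $A$ and $A'$, and contain each $j\notin J$ independently with probability $\delta_j$. Summing over the ways of dividing a set $T$ between $A'$ and $B$ shows that $A'\cup B$ is thin. For fixed $A'$, the law of $A'\cup B$ is that of $B$ conditional on $A'\subseteq B$. Hence

$$\Pr(A\subseteq B\cup J,\ B\in\mathcal G)\ge\delta(J)\,\mathbb E\big[\delta(A')\mathbf 1\{A'\cup B\in\mathcal G\}\big]\ge\Delta/2.$$

Take $I$ to be a suitable value of $B$. ∎

**Proof (Lemma 8)** Let $Y$ be the $q$th power of the norm of the remainder. Sum $|x_{j_0}\cdots x_{j_r}|^q$ over ordered tuples of distinct elements of $R$. The sum is at least $Y^{r+1}$, since at most $r$ values are forbidden for each successive index. Its expectation is at most $2^{-2qh(r+1)}$. Markov's inequality gives $\Pr(Y>2^{-qh})\le2^{-qh(r+1)}$. ∎

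**Proof (Lemma 9)** Write $S=S_1+S_2+S_3$, where $S_1$, $S_2$ and $2^hS_3$ are admissible, $S_1$ has at most $s$ nonzero rows, and $S_2$ has at most $s$ nonzero columns. Regard them as operators on $\ell_{q'}^M$.

For $i=1,2$, composing with the identity of a space of dimension at most $s$ gives $e_{s+hs}(S_i)\le4\cdot2^{-h}e_s(S_i)$. Apply (2) with $k=s$ to all three matrices and add the covers. This covers the image of the unit ball by $2^{3s+2hs}$ balls of radius $C2^{-h}(s^{-1}\log(1+m/s))^\gamma$. Finally, vectors in $\Sigma_s$ have $\ell_{q'}$ norm at most $s^{1/q'}$. ∎

**Proof (Lemma 10)** If $h>\log(eM/s)$, there are at most $2^{hs}$ sets of $s$ columns, and Lemma 9 applies to the restriction of $S$ to each.

Otherwise put $r=\lfloor h^{-1}\log(2m/s)\rfloor$ and $\delta_j=2^{-2qh-1}$. Let $\varrho=\omega(s,h)+r^{1/q'}$, omitting the last term if $r=0$. Note that $r=0$ when $h>\log(em/s)$.

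Call a row *bad for $I$* if its restriction to $I$, less the $r$ largest entries, has norm greater than $2^{-h}$. Let $\mathcal G$ consist of the sets with at most $s$ bad rows. By Lemma 8 a thin set has at most $s/2$ bad rows in expectation, so $\mathcal G$ satisfies the hypothesis of Lemma 7.

Let $V\subset\Sigma_s$ be a finite set whose images are pairwise more than $2\varrho$ apart. Apply Lemma 7 to the support of a uniformly random element of $V$. A fraction at least $2^{-(2qh+1)s-1}$ of $V$ is then supported in $I\cup J$.

On these columns write $S=S'+S''$, where $S''$ consists of the $r$ largest entries in $I$ of each row. Then $S'$ is $(s,h)$-small. Hölder's inequality gives $\|S''\mathbf w\|_\infty\le r^{1/q'}$ on $\Sigma_s$, and $S''=0$ if $r=0$. By Lemma 9, the images of this part of $V$ lie in $2^{5hs}$ balls of radius $\varrho$, each containing at most one of them.

Thus $|V|\le2^{Chs}$, and a maximal $V$ gives a cover of radius $2\varrho$. ∎

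**Proof (Theorem 4)** The lower bounds are Lemmas 5 and 6. Let $\Phi(k)$ be the claimed order. It changes by a bounded factor when $k$ does, it is bounded below for bounded $k$, and $E_k\le1$. So it suffices to construct a cover by $2^{Ck}$ balls of radius $C\Phi(k)$.

*The case $q<\infty$.* If $b=k$, use Lemma 2 with $r=q'$ and Hölder's inequality. If $b<k$ and $\sigma=0$, use (2). We may therefore assume $b<k$ and $\sigma>0$. Put

$$\lambda=\min(a,b)=\log(1+\min(m,M)/k),\qquad\eta=\min(1,\sigma)/2.$$

Order the entries of a vector in the unit ball of $\ell_p^M$ by decreasing modulus. For each power of two $s\le k$, the entries with ranks in $[s,2s)$ form a vector in $s^{-1/p}\Sigma_s$. The remaining entries have modulus at most $k^{-1/p}$, and hence $\ell_{q'}$ norm at most $k^{-\sigma}$. By (2), their images are covered by $2^k$ balls of radius $Ck^{-\sigma}(b/k)^\gamma$.

For each $s$, write $t=k/s$ and apply Lemma 10 with

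$$h=\Big\lceil4\sqrt t+t\min(t/\lambda,\lambda/t)^\eta\Big\rceil.$$

The values of $t$ form a geometric progression, so $\sum_shs\le Ck$. The first terms of the radii contribute

$$2\sum_ss^{-1/p}\omega(s,h)\le Ck^{-\sigma-\gamma}\sum_t2^{-4\sqrt t}\,t^{\sigma+\gamma}(b+\log t)^\gamma\le Ck^{-\sigma}(b/k)^\gamma.$$

If $t\ge\lambda$, then $h\ge\lambda+4\sqrt t>\lambda+2+\log t$, so the second term is absent. If $t<\lambda$, then $\log(2m/s)\le3b$, and the second term contributes at most

$$C\Big(\frac tk\Big)^{1/p}\Big(\frac bt\Big)^{1/q'}\Big(\frac\lambda t\Big)^{\eta}\le C\Big(\frac\lambda k\Big)^\sigma\Big(\frac bk\Big)^{1/q'}\Big(\frac t\lambda\Big)^{\sigma/2}.$$

Summing over $t$ and adding the covers gives $2^{Ck}$ balls of radius

$$C(\lambda/k)^\sigma(b/k)^{1/q'}+Ck^{-\sigma}(b/k)^\gamma.$$

For $q\le2$ we have $\gamma=1/q'$, and the first term dominates.

*The case $q=\infty$.* Factor $S$ through $\ell_1^M$. Lemma 2 supplies the factor $(a/k)^\sigma$, which suffices if $ab\ge k$.

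Otherwise factor further through $\ell_r^m$ with $r=2b$, as in Carl's argument in [16, Appendix B]. This space has type 2 constant at most $\sqrt r$, and $\|S:\ell_1^M\to\ell_r^m\|\le m^{1/r}$. Interpolation [16, Lemma 33] and Lemma 2 give $e_k(\mathrm{id}:\ell_r^m\to\ell_\infty^m)\le2(Cb/k)^{1/r}$. By (1),

$$e_{2k-1}(S:\ell_1^M\to\ell_\infty^m)\le C\sqrt{ra/k}\,(Cbm/k)^{1/r}\le C\sqrt{ab/k}.\qquad∎$$

**Proof (Corollary 12)** For $\log m\le k\le\sqrt m$ we have $\min(a,b)=b\asymp\log m$. Let $K$ be the claimed order of the log covering number. Then $\epsilon^{-p}\log m\le K\le2\epsilon^{-\max(p,2)}\log m$. So the assumptions on $\epsilon$ and $m$ can be chosen to put any two fixed multiples of $K$ in this range. Theorem 4 gives $E_k>\epsilon$ at a sufficiently small multiple and $E_k<\epsilon$ at a sufficiently large one. ∎

**Proof (Corollary 13)** The upper bound is Theorem 11 with $\alpha=1$. For the lower bound put $s=\lceil(2\epsilon)^{-p}\rceil-1$ and use the identity on $m$ coordinates. The vectors with $s$ entries equal to $s^{-1/p}$ and the rest zero are pairwise more than $2\epsilon$ apart. ∎

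**Proof (Corollary 14)** Apply Theorem 11 with $\epsilon=\frac12(1\pm\eta)(k^{-1}\log(m/k))^{1/p}$. Then $n\to\infty$, $\alpha=1$ and $nL\sim(1\pm\eta)^{-p}k$. Letting $\eta\to0$ gives the asymptotics of $E_k$. For $\alpha=1$, the lower bound in Appendix B.1 is obtained with $r=1$, when the matrix is an identity on at most $m$ coordinates. ∎

## B The Leading Constant

This appendix proves Theorem 11. Asymptotic notation refers to the given sequence, with all auxiliary parameters fixed.

### B.1 The Lower Bound

Fix integers $K>r\ge1$ and a number $\eta>0$. Put

$$z=2\epsilon(1+\eta)r^{-1/q'},\qquad g=\lfloor z^{-p}/K\rfloor,$$

so that $gK\sim(1+\eta)^{-p}r^\theta n$. Let $D$ be the largest integer with $gKD\le M$ and $g(KD)^r\le m$. Then $\log D\sim\min(\alpha,1/r)L$.

Take $g$ groups, each of $K$ blocks of $D$ columns. For every set of $r$ columns in one group, take its indicator times $r^{-1/q}$ as a row. There are at most $m$ rows. The $D^{gK}$ vectors with one entry $z$ in each block, and zeros elsewhere, lie in the unit ball of $\ell_p^M$.

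If two of these vectors differ in $r$ blocks of one group, some row separates them by $r^{1/q'}z>2\epsilon$. A ball of radius $\epsilon$ therefore contains the images of at most $(2^KD^{r-1})^g$ of them. Hence

$$\log\mathcal N^m(\epsilon,\mathcal F_{p,q}^M)\ge g\big((K-r+1)\log D-K\big).$$

Divide by $nL$ and pass to the limit. Then let $K\to\infty$ and $\eta\to0$, and maximize over $r$. ∎

### B.2 The Upper Bound

Write $\psi=\psi(\alpha)\le1$. By convexity of $y\mapsto y^{1/\theta}$,

$$0\le y_j\le\alpha\ \text{ and }\ \sum_jy_j\le1\quad\Longrightarrow\quad\sum_jy_j^{1/\theta}\le\psi^{1/\theta}.\tag{5}$$

Fix $\eta\in(0,1)$. We show that, far enough along the sequence and for every admissible $S$, the image of $\{\mathbf v:\sum_j|v_j|^p\le n\}$ is covered by $2^{(\psi+5\eta)nL}$ balls of radius $\frac12+4\eta$. Applying this with $\epsilon/(1+8\eta)$ in place of $\epsilon$, rescaling, and letting $\eta\to0$ proves the theorem.

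**Reduction to finitely many values.** Let $\kappa\in(0,1)$ and write $\mathbf v=\mathbf v^-+\mathbf v'+\mathbf v^+$. Here $\mathbf v^-$ consists of the entries of modulus greater than $1/\kappa$. The vector $\mathbf v'$ consists of the other entries, rounded towards zero to multiples of $\kappa$, and $\mathbf v^+$ is the rounding error.

Choose $\nu>0$ so small that the exponents $p_\pm=p\pm\nu$ are positive and have positive slacks $\sigma_\pm$, with $\sigma_\pm>\sigma_0$ if $q>2$. Then

$$\sum_j|v_j^\pm|^{p_\pm}\le\kappa^\nu n.$$

Apply Theorem 4 with exponent $p_\pm$ and $k=\lceil\eta nL\rceil$, adding zero columns if necessary so that there are at least $m$. Eventually $k\le m$ and $b\le L+1$. The $k$th entropy number is then $O(n^{-1/p_\pm})$ if $q\le2$. If $q>2$ it is

$$O\big(n^{-1/p_\pm}(1+n^\tau L^{-\sigma_\pm})\big)=O(n^{-1/p_\pm}).$$

These bounds do not involve $\kappa$. We can therefore fix $\kappa$ so small that the images of $\mathbf v^+$ and of $\mathbf v^-$ are each covered by $2^{\eta nL}$ balls of radius $\eta$.

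The vector $\mathbf v'$ has at most $s=\lceil n\kappa^{-p}\rceil=O(n)$ nonzero entries, all in a fixed finite set $Z$ of nonzero numbers. Discard the columns of $S$ whose entries all have modulus at most $\eta\kappa/s$. This changes $S\mathbf v'$ by at most $\eta$ and leaves at most $m(s/(\eta\kappa))^q$ columns. The set $V$ of possible vectors $\mathbf v'$ on these columns satisfies $\log|V|=O(n\log m)$, so $\log(1+\ln|V|)=o(nL)$.

By greedy covering, it now suffices to prove the following.

> For every nonempty $W\subseteq V$, some ball of radius $\frac12+\eta$ contains the images of a fraction at least $2^{-(\psi+2\eta+o(1))nL}$ of $W$, where $o(1)$ is uniform in $W$ and $S$.

**Choosing values and columns.** As in colour coding [2], assign to each column an independent uniform value $z_j\in Z$. For some assignment, a fraction at least $|Z|^{-s}=2^{-O(n)}$ of $W$ satisfies $v_j\in\{0,z_j\}$ for every $j$. Fix this assignment, and let $A$ be the support of a uniformly random such vector. Put

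$$y_j=\psi|z_j|^p,\qquad\delta_j=2^{-(1+\eta)y_jL}.$$

Then $\delta(A)\ge2^{-(1+\eta)\psi nL}$. Call column $j$ *heavy* if $\alpha<1$ and $y_j>\alpha$, and *light* otherwise.

Since $y_j\ge\psi\kappa^p$, there is a fixed $c_0>0$ such that $h=\lfloor c_0L\rfloor$ eventually satisfies $2\delta_j\le2^{-2qh}$ and $10hs\le\eta nL$. Fix an integer $r\ge1$ with $h(r+1)\ge2L$ eventually, and put $\zeta=\eta\kappa/r$.

Call a row $\mathbf x$ *bad for $I$* if either of the following holds.

1. Its restriction to $I$, less the $r$ largest entries, has $\ell_q$ norm greater than $2^{-h}$.
2. The set $T$ of light columns $j\in I$ with $|x_j|>\zeta$ satisfies $\sum_{j\in T}y_j>1$.

For a thin set, the first event has probability at most $2^{-2L}$ by Lemma 8. A row has at most $\zeta^{-q}$ entries of modulus greater than $\zeta$. A union bound over their subsets shows that the second event has probability $O(2^{-(1+\eta)L})$. Since $m=n2^L$, the expected number of bad rows is $o(n)$.

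If $\alpha<1$, then $M=n2^{(\alpha+o(1))L}$. So the expected number of heavy columns in a thin set is at most $2M2^{-(1+\eta)\alpha L}=o(n)$.

Lemma 7 therefore applies to the family $\mathcal G$ of sets with at most $s$ bad rows and at most $s$ heavy columns. It gives $I\in\mathcal G$ and $J$ with $|J|\le s$ and

$$\Pr(A\subseteq I\cup J)\ge2^{-(1+\eta)\psi nL-1}.$$

**Covering the selected vectors.** On the columns $I\cup J$ write $S=S'+S''$. The matrix $S''$ vanishes on the bad rows. In every other row it keeps those of the $r$ largest entries in $I$ that lie in light columns.

Deleting the bad rows, the columns of $J$ and the heavy columns of $I$ shows that $S'$ is $(2s,h)$-small. By Lemma 9, the images of the selected vectors under $S'$ lie in $2^{10hs}\le2^{\eta nL}$ balls of radius

$$\kappa^{-1}\omega(2s,h)=O(2^{-c_0L}n^\tau L)=o(1).$$

Since $v_j\in\{0,z_j\}$, the $i$th coordinate of $S''\mathbf v$ lies in a fixed interval of length $\sum_j|S''_{ij}z_j|$. If the row is not bad, Hölder's inequality and (5) bound this length by

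$$\frac{r\zeta}\kappa+\Big(\sum_{j\in T}|z_j|^{q'}\Big)^{1/q'}=\eta+\Big(\sum_{j\in T}(y_j/\psi)^{1/\theta}\Big)^{1/q'}\le\eta+1.$$

Thus all the images under $S''$ lie in one ball of radius $(1+\eta)/2$. Consequently some ball of radius $\frac12+\eta$ contains the images under $S$ of a fraction at least

$$2^{-O(n)}\cdot2^{-(1+\eta)\psi nL-1}\cdot2^{-\eta nL}\ge2^{-(\psi+2\eta+o(1))nL}$$

of $W$, as required. ∎
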